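\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Recovering the component distribution from the mean residual life of a $k$-out-of-$n$ system\\ with fewer than $k$ cold standby units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a $k$-out-of-$n$ system with independent and identically distributed active components and $m$ independent cold standby units, whose lifetime distributions are known and have finite means. We prove that if $m<k$, then the mean residual life function at the system level, when finite, determines the distribution of the active components. This distribution may be discrete, continuous or neither. The conclusion holds for every $m$ under a condition on the supports of the standby lifetimes. The condition is met by any single standby unit, and by any number of geometric, negative binomial, gamma or Weibull units. For $k\ge3$ the bound $m<k$ is sharp: for every $m\ge k$ there are standby lifetimes for which a continuum of distributions with increasing failure rate give the same function. In discrete time, under the same condition and for components with unbounded support, we describe all possible mean residual life functions and recover the distribution by a convergent recursion.
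\end{abstract}

\begin{center}ACRONYMS\end{center}
\begin{tabular}{ll}
RV & random variable\\
IID & independent and identically distributed\\
IFR & increasing failure rate\\
MRL & mean residual life
\end{tabular}

\begin{center}NOTATION\end{center}
\begin{tabular}{ll}
$X_1,\ldots,X_n$ & lifetimes of the active components\\
$F$, $\bar F$, $\omega$ & their distribution function, reliability function and right endpoint\\
$X_{i:n}$, $X_{[i]}$ & $i$th smallest and $i$th largest of $X_1,\ldots,X_n$\\
$Z_1,\ldots,Z_m$ & lifetimes of the standby units, in order of activation\\
$S$, $S'$ & $Z_1+\cdots+Z_m$ and $Z_k+\cdots+Z_m$\\
$\ell$ & $\max(k-m,1)$\\
$T$ & lifetime of the system\\
$\psi_F$ & MRL function at the system level
\end{tabular}

\section{Introduction}

A $k$-out-of-$n$ system operates while $k$ or more of its $n$ components do. Its life can be extended by cold standby units, which do not age in storage and are switched in one at a time, whenever the system would otherwise stop. Lifetime distributions of systems with several such units were studied, for example, in \cite{KK}.

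The aging of a single unit is commonly described by its mean residual life (MRL) function $E(X-t|X>t)$. Nothing is lost in this description: the MRL function determines the distribution \cite{Cox}, and it is known exactly which functions can occur \cite{HW}. For a system, the corresponding characteristic is the MRL function at the system level,
\begin{equation}\label{psi}
\psi_F(t)=E(T-t\,|\,X_{1:n}>t),\qquad t<\omega=\sup\{s:\bar F(s)>0\}.
\end{equation}
It goes back to Bairamov et al.\ \cite{BAA} and was studied for $k$-out-of-$n$ systems by Asadi and Bayramoglu \cite{AB}. Systems with one cold standby unit were treated by Eryilmaz \cite{E}, by Dembi\'nska, Nikolov and Stoimenova \cite{DNS}, and by Roy and Gupta \cite{RG}. In \cite{DNS} it is shown that $\psi_F$ decreases when the active components have increasing failure rate (IFR), and that it is constant on the integers when they are geometric. These results lead from the components to the system. We ask whether one can go back, that is, whether $\psi_F$ determines $F$.

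Earlier work on this question concerns systems without standby units. The inversion formula of \cite{BAA} uses the MRL functions of two parallel systems of consecutive sizes. For continuous $F$, the function $t+\psi_F(t)$ of a system without standby units is the regression of one order statistic on an earlier one. Linear regressions were characterized by Ferguson \cite{Fe} for adjacent order statistics and by Dembi\'nska and Weso{\l}owski \cite{DW} for non-adjacent ones. Bieniek and Maci\c{a}g \cite{BM} reduced uniqueness for general regressions to uniqueness for a system of differential equations, and settled the case of gap two. A standby unit changes the form of the problem, since the probability that the system works at a given time then depends on $F$ at earlier times as well. As we shall see, standby units can even make the answer negative.

Our main result, Theorem \ref{main}, states that $\psi_F$, when finite, determines $F$ if the number $m$ of standby units is less than $k$ or, more generally, if their lifetimes satisfy the support condition \eqref{C} below. No regularity of $F$ is needed. In Section \ref{sec2} we describe the system lifetime. Section \ref{sec3} contains the main result, a converse to the theorem of \cite{DNS} on geometric components, and a counterexample for all $m\ge k\ge3$. In Section \ref{sec4} we pass to discrete time, where under \eqref{C} we identify the MRL functions that come from unbounded component lifetimes and reconstruct $F$. Section \ref{sec5} gives a numerical illustration and Section \ref{sec6} concludes. Auxiliary estimates are collected in Appendix \ref{appA}, and the theorems are proved in Appendix \ref{appB}.

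The following assumptions are in force throughout the paper.
\begin{itemize}
\item The random variables (RVs) $X_1,\ldots,X_n,Z_1,\ldots,Z_m$ are non-negative and independent, $1\le k\le n$ and $m\ge0$.
\item $X_1,\ldots,X_n$ are identically distributed (hence IID) with unknown distribution function $F$.
\item The distributions of $Z_1,\ldots,Z_m$ are fixed and may differ from each other, and $0<EZ_j<\infty$ for each $j$.
\end{itemize}
Negative $t$ are allowed in \eqref{psi}. For them $\psi_F(t)=ET-t$, and they serve only to fix the mass of $F$ at zero. Increasing and decreasing are meant in the weak sense, and empty sums are zero. For a vector $x$ and a number $z$, the operations $x+z$ and $x\wedge z$ (minimum) are taken coordinatewise.

\section{The system lifetime $T$}\label{sec2}

No standby unit is used before the failure at time $X_{n-k+1:n}=X_{[k]}$. From then on the system is described by the failure times of the $k$ units in operation. Given $x\in\mathbb R^n$, start from the list $x_{[1]},\ldots,x_{[k]}$. For $j=1,\ldots,m$ in turn, add $Z_j$ to a smallest entry of the list. Let $\tau(x)$ be the smallest entry of the final list. This is the recursion of Kiefer and Wolfowitz \cite{KW} for a queue with $k$ servers, and
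\[
T=\tau(X_1,\ldots,X_n).
\]
For $m=1$ and $k\ge2$ it gives $T=\min(X_{n-k+1:n}+Z_1,X_{n-k+2:n})$, as in \cite{E,DNS}. We put $\tau_0=E\tau(0)$, where $0$ is the zero vector. Note that $\tau_0=0$ if $m<k$.

\begin{lemma}\label{tau}
For fixed $Z_1,\ldots,Z_m$, all $x\in\mathbb R^n$ and all $z\in\mathbb R$, the following hold.
\begin{description}
\item[(a)] The function $\tau$ is symmetric, continuous, piecewise linear and increasing, and $\tau(x+z)=\tau(x)+z$.
\item[(b)] $x_{[k]}+\tau(0)\le\tau(x)\le\min(x_{[k]}+S,\ x_{[\ell]}+S')$.
\item[(c)] $\tau(x)-\tau(x\wedge z)\le(x_{[k]}-z)_++\min\{(x_{[\ell]}-z)_+,S\}$.
\item[(d)] If $\delta>0$ and $Z_j\ge S'+\delta$ for all $j\le k-\ell$, then $\tau(x)\ge\min(x_{[\ell]},x_{[k]}+\delta)+S'$.
\end{description}
\end{lemma}

\begin{proof}
Sorting a list and adding a number to its first entry both preserve the coordinatewise order and commute with translations. This gives (a) and the lower bound in (b). Step $j$ raises the minimum by at most $Z_j$, and after $k-\ell$ steps one of the entries $x_{[\ell]},\ldots,x_{[k]}$ is still unchanged. This gives the upper bounds in (b).

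Two lists that agree after truncation at a level $y$ still do so after each step. Hence $\tau(x\wedge y)=\tau(x)$ whenever $y\ge\tau(x)$. By (b) this applies to $y=x_{[k]}+S$. The equality also holds for $y=x_{[\ell]}$, by (b) if $\ell>1$ (then $S'=0$) and trivially if $\ell=1$. For the smaller of these two values of $y$, the inequality $x\wedge y\le x\wedge z+(y-z)_+$ yields (c).

In (d) we may lower the initial list so that $k-\ell$ entries equal $x_{[k]}$ and $\ell$ entries equal $y=\min(x_{[\ell]},x_{[k]}+\delta)$. The first $k-\ell$ steps raise the former entries to at least $y+S'$. If there are further steps, then $\ell=1$ and all of them can be applied to the remaining entry. The final minimum is $y+S'$.
\end{proof}

By part (b), $ET<\infty$ if and only if $\int_0^\infty\bar F^k(s)\,ds<\infty$, and then $\psi_F$ is finite. Part (d) motivates the condition
\begin{equation}\label{C}
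P\big(Z_j>Z_k+\cdots+Z_m\ \text{ for all } j\le\min(m,k-1)\big)>0.
\end{equation}
It holds in each of the following cases.
\begin{enumerate}
\item $m<k$ or $k=1$. This includes every system with one standby unit.
\item The RVs $Z_1,\ldots,Z_{k-1}$ are unbounded.
\item Zero belongs to the support of each of $Z_k,\ldots,Z_m$.
\end{enumerate}
In particular, \eqref{C} holds for any number of geometric, negative binomial, gamma or (discrete or continuous) Weibull standby units.

\section{Characterization by the MRL function at the system level}\label{sec3}

Equality of two MRL functions is understood to include equality of their domains.

\begin{theorem}\label{main}
Assume \eqref{C}. Let $F_1$ and $F_2$ be any two distributions on $[0,\infty)$ for which $ET<\infty$. If $\psi_{F_1}=\psi_{F_2}$, then $F_1=F_2$.
\end{theorem}

The value $\psi_F(t)$ depends only on the behavior of $F$ after time $t$, so in general there is no initial point from which to solve for $F$. What the equality $\psi_{F_1}=\psi_{F_2}$ says is that the ratio $L=\bar F_2/\bar F_1$ is, at every time, an average of its own future values. We have to exclude oscillations of $L$ that persist up to $\omega$. The proof follows the classical pattern of Liouville theorems: a Harnack inequality shows that $L$ is bounded, and a minorization in the manner of Doeblin shows that it is constant.

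The standby units obstruct both steps. If a component survives a distant time with small probability $y$, the active components alone reach that time with probability of order $y^k$, but the standby units can contribute terms of the larger order $y^\ell$. We compensate for these terms by the gain from prolonging the life of one component (Lemma \ref{lift}), at suitably chosen times (Lemma \ref{reg}).

As a first application we obtain a converse to \cite[Theorem 3.3]{DNS} and its analogue in continuous time.

\begin{corollary}\label{geo}
Assume \eqref{C}, $ET<\infty$ and $\omega=\infty$.
\begin{description}
\item[(a)] If $X_1$ is integer-valued and $E(T-t|X_{1:n}\ge t)=ET$ for $t=1,2,\ldots$, then $F$ is geometric.
\item[(b)] If $E(T-t|X_{1:n}>t)=ET$ for all real $t\ge0$, then $F$ is exponential.
\end{description}
\end{corollary}

\begin{proof}
In case (a), Lemma \ref{tau}(a) shows that the distribution of $X_1-1$ given $X_1\ge1$ has the same function \eqref{psi} as $F$. In case (b) this is true of $X_1-d$ given $X_1>d$, for every $d\ge0$. By Theorem \ref{main} these distributions equal $F$, so $F$ is memoryless.
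\end{proof}

One might expect Theorem \ref{main} to hold for all standby lifetimes. It does not, even within the IFR class.

\begin{theorem}\label{counter}
Let $n\ge k\ge3$ and $m\ge k$, and let the standby lifetimes be the constants
\[
Z_1=1,\qquad Z_2=\cdots=Z_k=m,\qquad Z_{k+1}=\cdots=Z_m=1.
\]
Then there is a continuum of distinct IFR distributions with support $\{0,1,\ldots\}$ that have the same finite function $\psi_F$.
\end{theorem}

Theorems \ref{main} and \ref{counter} together give the exact threshold.

\begin{corollary}
Let $n\ge k\ge3$. The map $F\mapsto\psi_F$ is injective on $\{F:ET<\infty\}$ for every choice of standby distributions with finite positive means if and only if $m<k$.
\end{corollary}

\section{Inversion in discrete time}\label{sec4}

Suppose now that all lifetimes are integer-valued. Then $t+\psi_F(t)$ is constant on $(-\infty,0)$ and on each interval $[j,j+1)$, so only $t=-1,0,1,\ldots$ need be considered. Let $\chi(-1),\chi(0),\ldots$ be a sequence satisfying
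\begin{equation}\label{range}
1<\chi(t)\le\chi(t+1)+1\quad\text{for all } t\ge-1,\qquad\sum_{t\ge-1}\frac1{\chi(t)}=\infty.
\end{equation}
We look for $F$ with $\psi_F=\tau_0+\chi$. Fix an integer $J\ge0$ and construct distributions $\pi_J,\pi_{J-1},\ldots,\pi_{-1}$ as follows, $\delta_x$ denoting the unit mass at $x$.
\begin{enumerate}
\item Put $\pi_J=\delta_{J+\chi(J)}$. This auxiliary atom need not be an integer.
\item Given $\pi_{t+1}$, put $\pi_t=(1-\rho_{t+1})\delta_{t+1}+\rho_{t+1}\pi_{t+1}$. Here $\rho_{t+1}\in(0,1]$ is chosen so that active components with distribution $\pi_t$ give $ET=t+\tau_0+\chi(t)$.
\end{enumerate}
The second step is a polynomial equation of degree at most $n$ in one unknown. Let $F_J$ be the distribution function of $\pi_{-1}$, so that $\bar F_J(t)=\rho_0\cdots\rho_t$ for $t\le J$.

\begin{theorem}\label{inv}
Let $Z_1,\ldots,Z_m$ be integer-valued and satisfy \eqref{C}.
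\begin{description}
\item[(a)] The map $F\mapsto\psi_F-\tau_0$ is a bijection from the distributions on $\{0,1,\ldots\}$ with unbounded support and $ET<\infty$ onto the sequences satisfying \eqref{range}.
\item[(b)] For every such sequence $\chi$, each equation in the above recursion has exactly one solution. As $J\to\infty$, $F_J$ converges pointwise to the distribution function that corresponds to $\chi$.
\end{description}
\end{theorem}

Conditions \eqref{range} involve none of $n$, $k$, $m$ or the standby distributions. Thus, in the setting of Theorem \ref{inv}, a system has the same possible MRL functions as a single unit, up to the additive constant $\tau_0$.

\section{Illustrative example}\label{sec5}

Take a $2$-out-of-$3$ system with one standby unit such that $P(Z_1=j)=\frac14(\frac34)^j$, $j\ge0$. Then $\tau_0=0$. For independent $Y_1,Y_2$ with distribution $\pi_t$, let $V_1(t)=E\min(Z_1,Y_1-t)$ and $V_2(t)=E\min(Y_{1:2}+Z_1,Y_{2:2})-t$. With $\rho=\rho_{t+1}$, the recursion of Section \ref{sec4} reads
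\begin{align*}
\chi(t)&=1+\rho^3\chi(t+1)+3\rho^2(1-\rho)V_2(t+1)+3\rho(1-\rho)^2V_1(t+1),\\
V_2(t)&=1+\rho^2V_2(t+1)+2\rho(1-\rho)V_1(t+1),\\
V_1(t)&=\tfrac34\big(1+\rho V_1(t+1)\big).
\end{align*}
It starts from $V_2(J)=\chi(J)$ and $V_1(J)=E\min(Z_1,\chi(J))$. The first equation gives $\rho$, and the other two prepare the next step.

Active components distributed like $Z_1$ give $ET=3.8869$ \cite[Table 1]{DNS}, and hence $\chi\equiv4.8869$. Starting from this constant alone, the recursion returns
\[
\bar F_J(0)\approx0.614,\quad0.732,\quad0.745,\quad0.749\qquad\text{for } J=0,1,2,3,
\]
the true value being $0.75$. By Theorem \ref{main}, no other component distribution has this MRL function.

\section{Conclusions}\label{sec6}

For IID active components and known standby distributions satisfying \eqref{C}, a finite MRL function at the system level carries the same information as the component distribution. In discrete time one may therefore specify a model through any sequence satisfying \eqref{range} and compute the distribution afterwards. Uniqueness holds for all standby distributions with finite means when $m<k$ or $k=1$, and fails for some of them when $m\ge k\ge3$. The case $k=2$, $m\ge2$ is settled here only under \eqref{C}. It would also be of interest to treat standby units whose distribution is the unknown $F$ itself.

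\appendix

\section{Auxiliary estimates}\label{appA}

We assume \eqref{C} and choose the unit of time so that the event
\[
\mathcal C=\{Z_j\ge S'+1\text{ for all } j\le k-\ell\}
\]
has positive probability. For integer-valued standby lifetimes no change of unit is needed. The letters $c$ and $C$ denote positive constants that may change from line to line. In this appendix they depend only on $n$, $k$ and the standby distributions.

We identify a distribution with its reliability function. All distributions considered are bounded below, and all component lifetimes are independent of the $Z_j$. If $Y=(Y_1,\ldots,Y_n)$ has IID coordinates with reliability function $v$, put
\[
\Psi(v)=E\tau(Y),\qquad R_v(z)=E[\tau(Y)-\tau(Y\wedge z)],\qquad I_v(s)=E\,\partial\tau(s,Y_2,\ldots,Y_n),
\]
where $\partial\tau\in[0,1]$ is the right derivative in the first coordinate. A superscript $(k)$ indicates the same quantities for $n=k$.

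Replacing the coordinates one at a time gives
\begin{equation}\label{tele}
\Psi(w)-\Psi(u)=\int(w(s)-u(s))I(s)\,ds,\qquad I=I_0+\cdots+I_{n-1}\ge I_u.
\end{equation}
Here $I_j$ is defined like $I_v$, with $j$ of the remaining coordinates drawn from $w$ and the others from $u$. We use \eqref{tele} only when both distributions are bounded, or when one reliability function is at most a multiple of the other and the latter has finite $\Psi$. All the expectations involved are then finite.

For a decreasing function $v\ge0$ let
\[
N_v(z)=\int_z^\infty v^k(s)\,ds+\int_z^{z+1}v^\ell(s)\,ds.
\]
If $v\le1$ and $z\le z'$, then
\begin{equation}\label{Nlip}
N_v(z')\le N_v(z)\le2(z'-z)+N_v(z').
\end{equation}

\begin{lemma}\label{size}
\begin{description}
\item[(a)] If $Y_1,\ldots,Y_n$ are independent and their reliability functions are at most $v$ on $[z,\infty)$, where $v$ is decreasing, then $E[\tau(Y)-\tau(Y\wedge z)]\le CN_v(z)$.
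\item[(b)] If the distribution $v$ is concentrated on $[z,\infty)$, then $R_v(z)\ge\int_z^\infty v^k$ and $R_v(z)\ge cN_v(z)$.
\end{description}
\end{lemma}

\begin{proof}
(a) For $s\ge z$ we have $P(Y_{[j]}>s)\le2^nv^j(s)$. By Lemma \ref{tau}(c) the expectation is at most
\[
2^n\int_z^\infty v^k(s)\,ds+2^n\int_z^\infty v^\ell(s)P(S>s-z)\,ds.
\]
Since $v$ decreases, the last integral is at most $(1+ES)\int_z^{z+1}v^\ell$.

(b) Now $\tau(Y\wedge z)=z+\tau(0)$. By Lemma \ref{tau}(b), $\tau(Y)-\tau(Y\wedge z)\ge Y_{[k]}-z$, which gives the first bound. On $\mathcal C$ the difference is also at least $\min(Y_{[\ell]}-z,1)$, by Lemma \ref{tau}(d) and $\tau(0)\le S'$. Hence $R_v(z)\ge P(\mathcal C)\int_z^{z+1}v^\ell$.
\end{proof}

The next lemma bounds from below the gain from making one component survive until time $z$.

\begin{lemma}\label{lift}
For every reliability function $v$, every $z$ and every $\gamma\in(0,1]$,
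\[
\int_{-\infty}^z(1-v(s))I_v(s)\,ds\ge c\gamma\,(1-v(z-\gamma))^n\,v(z^-)^{\ell-1}.
\]
\end{lemma}

\begin{proof}
The integral is the expectation of
\[
D=\tau(\max(Y_1,z),Y_2,\ldots,Y_n)-\tau(Y)\ge0.
\]
Let $r=n-\ell+1$ and condition on the event that $Y_1,\ldots,Y_r\le z-\gamma$ and $Y_{r+1},\ldots,Y_n\ge z$. Its probability is at least $(1-v(z-\gamma))^nv(z^-)^{\ell-1}$, which we may assume positive. It suffices to show that the conditional mean of $D$ is at least $c\gamma$.

If $k=\ell$, then $m=0$ or $k=1$, so $\tau(x)=x_{[k]}+S$ and $D\ge\gamma$. Let $k>\ell$. Fix $\sigma$ with $P(S\le\sigma)>0$ and put $p=1/(n^2(4\sigma+5))$. Conditionally, $Y_1,\ldots,Y_r$ are IID, and we distinguish two cases according to their distribution.

Suppose some interval of length $1/2$ has probability at least $p$. With probability at least $p^nP(\mathcal C)$, all of $Y_1,\ldots,Y_r$ lie in it and $\mathcal C$ occurs. Let $x$ be the largest of them. Lemma \ref{tau}(b) gives $\tau(Y)\le x+S'$. After $Y_1$ is raised, $\ell$ coordinates are at least $z$ and all are at least $x-1/2$. By Lemma \ref{tau}(d) the new lifetime is at least $\min(z,x+1/2)+S'$. Thus $D\ge\gamma/2$.

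Otherwise $P(|Y_1-Y_2|\le\sigma+1)\le(4\sigma+5)p=n^{-2}$. So, with probability at least $1/2$, all distances between $Y_1,\ldots,Y_r$ exceed $\sigma+1$. Both $Y_{[k]}$ and $Y_{[k-1]}$ are among these $r$ values. By symmetry, with probability at least $P(S\le\sigma)/(2n)$ we have
\[
S\le\sigma,\qquad Y_1=Y_{[k]},\qquad Y_1+\sigma+1<Y_{[k-1]}\le z.
\]
Then $\tau(Y)\le Y_1+\sigma$, while after $Y_1$ is raised the lifetime is at least $Y_{[k-1]}$. Thus $D\ge1\ge\gamma$.
\end{proof}

Now fix $F$ with $ET<\infty$ and write $a=\bar F$. For $t<\omega$ let $u_t=\min(1,a/a(t))$, the reliability function of $X_1$ given $X_1>t$. We also admit left limits $t^-$ in place of $t$, with $u_{t^-}=\min(1,a/a(t^-))$, which corresponds to the condition $X_1\ge t$. We call both $t$ and $t^-$ \emph{ages}. For real $z<\omega$ put
\[
\chi(z)=\psi_F(z)-\tau_0=R_{u_z}(z),\qquad\varepsilon(z)=\min(\chi(z),1),\qquad N(z)=N_{u_z}(z).
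\]
Lemma \ref{size} shows that
\begin{equation}\label{chiN}
0<cN(z)\le\chi(z)\le CN(z).
\end{equation}
Moreover, for any age $t\le z$, with $u=u_t$ and $y=u(z)$,
\begin{equation}\label{tail}
cy^k\chi(z)\le R_u(z)\le CN_u(z),\qquad N_u(z)\le C\big(y^k\chi(z)+y^\ell\varepsilon(z)\big).
\end{equation}
The upper bounds follow from Lemma \ref{size}(a), \eqref{chiN} and the identity $u=yu_z$ on $[z,\infty)$. For the lower bound, restrict the expectation to the event $Y_1,\ldots,Y_k>z$. This gives $R_u(z)\ge y^kR^{(k)}_{u_z}(z)$, and Lemma \ref{size}(b) applies.

Let $\gamma(z)=2^{-k-5}\min(N(z),1)$ and $\eta=8^{-k-1}$. For $\beta\in[1/2,1)$ let $z^*=\inf\{s:a(s)\le\beta a(z)\}$. We call a point $z<\omega$
\begin{itemize}
\item \emph{flat} if $a(z-\gamma(z))\le8a(z)$;
\item \emph{$\beta$-regular} if it is flat and $N_{u_z}(z^*)\ge\eta N(z)$.
\end{itemize}

\begin{lemma}\label{reg}
Either there are $\beta\in[1/2,1)$ and a sequence of $\beta$-regular points tending to $\omega$, or
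\begin{equation}\label{slow}
\omega<\infty\qquad\text{and}\qquad\lim_{t\uparrow\omega}\frac{a((t+\omega)/2)}{a(t)}=1.
\end{equation}
\end{lemma}

\begin{proof}
If $F$ has an atom at $\omega$, then \eqref{slow} holds. So assume that $a(s)\to0$ as $s\uparrow\omega$. Then $z<z^*<\omega$ for every $z<\omega$.

We first find flat points tending to $\omega$. Any $z<\omega$ with $a(z-1)\le2a(z)$ is flat. If such points do not accumulate at $\omega$, there is $x_0<\omega$ such that $a(s)\le a(s-1)/2$ for all $s\ge x_0$. Then $N(z)\le3\int_z^{z+1}u_z$ for $z\in[x_0,\omega)$. Given $x\in[x_0,\omega)$, choose $z=x+d$ with $0<d\le1$ and
\[
d^2a(z)\ge\tfrac12\sup_{x<s\le x+1}(s-x)^2a(s).
\]
Then $a(z-d/2)\le8a(z)$, and $u_z(s)\le8d^2/(s-x)^2$ for $s\in[z,z+1]$. Hence $N(z)\le24d$ and $\gamma(z)\le d/2$, so $z$ is flat.

Next fix $\beta$ and suppose that all $\beta$-regular points lie below some $x_1<\omega$. Take a flat point $z>x_1$ and put $d=z^*-z$. Since $u_z>1/2$ on $[z,z^*)$ and $N_{u_z}(z^*)<\eta N(z)$, \eqref{Nlip} gives
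\begin{equation}\label{Nd}
2^{-k}d\le N(z)\le4d.
\end{equation}
We claim that $a(z^*)>\beta^2a(z)$. If not, take $z'\in[z+d/2,z^*)$. Then $a(z')>\beta a(z)$ and $(z')^*=z^*$. Also $a(z'-d/2)\le2a(z')$ and $N(z')\le2^kN(z)\le2^{k+2}d$, so $z'$ is flat. Finally,
\[
N(z')\le2(z^*-z')+N_{u_{z'}}(z^*),\qquad N_{u_{z'}}(z^*)\ge N_{u_z}(z^*)>0.
\]
So $z'$ is $\beta$-regular when it is close enough to $z^*$, a contradiction.

By the claim, $a(z)\le4a(z^*)$ and $N(z^*)\le4^k\eta N(z)\le4d$. Thus $z^*$ is flat, and we can iterate. Put $z_0=z$, $z_{j+1}=z_j^*$ and $d_j=z_{j+1}-z_j$. Using \eqref{Nd} we obtain
\[
\beta^2a(z_j)<a(z_{j+1})\le\beta a(z_j),\qquad d_{j+1}\le2^kN(z_{j+1})\le4\cdot8^k\eta\,d_j=d_j/2.
\]
Therefore $z_j\uparrow\omega<\infty$ and $\omega-z_{j+1}\le(\omega-z_j)/2$. For $t\in[z_j,z_{j+1})$ we get $(t+\omega)/2<z_{j+2}$, and so $a((t+\omega)/2)\ge\beta^4a(t)$. If this happens for every $\beta\in[1/2,1)$, then \eqref{slow} follows.
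\end{proof}

\section{Proofs}\label{appB}

\begin{proof}[Proof of Theorem \ref{main}]
Write $a=\bar F_1$, $b=\bar F_2$ and $L=b/a$ on $(-\infty,\omega)$. Since $L=1$ on $(-\infty,0)$, it suffices to prove that $L$ is constant. Define $u_t$ and $N$ from $a$ as above, and let $w_t=\min(1,b/b(t))$. The functions $\chi$ and $\varepsilon$ are common to the two distributions, so \eqref{tail} holds for both. By assumption,
\begin{equation}\label{eq}
\Psi(u_t)=\Psi(w_t).
\end{equation}
Dominated convergence extends \eqref{eq} to left limits, hence to all ages below $\omega$. Constants may now depend on $a$ and $b$, but never on $t$ or $z$.

\medskip\noindent\emph{Step 1: a penalized minimum.}
Let $z<\omega$ and $B>0$, and let $f$ be an affine function of $L$ that is non-negative on $(-\infty,\omega)$. The function
\[
s\mapsto f(s)\exp(-Ba(z)/a(s)),\qquad s\le z,
\]
is right-continuous with left limits, and constant for $s<0$. So it attains its infimum at some age $t\le z$. Put $u=u_t$, $w=w_t$ and $y=u(z)$. Then
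\begin{equation}\label{near}
f(t)\le e^B\inf_{s\le z}f(s).
\end{equation}
For $t\le s\le z$ we have $f(s)\ge f(t)\exp\{By(1/u(s)-1)\}$, and therefore
\begin{equation}\label{bar}
u(s)(f(s)-f(t))\ge By\,f(t)(1-u(s)).
\end{equation}

For $f=L$, \eqref{bar} says that $w-u\ge By(1-u)$ on $(-\infty,z]$. Let $u^z$ and $w^z$ be the distributions obtained from $u$ and $w$ by taking the minimum with $z$. By \eqref{eq}, $R_u(z)-R_w(z)=\Psi(w^z)-\Psi(u^z)$. Applying \eqref{tele}, and then Lemma \ref{lift} with $v=u^z$, we obtain for $f=L$ and every $\gamma\in(0,1]$
\begin{equation}\label{basic}
R_w(z)+cB\gamma\,(1-u(z-\gamma))^ny^\ell\le R_u(z).
\end{equation}

\medskip\noindent\emph{Step 2: the case \eqref{slow}.}
If $a$ satisfies \eqref{slow}, then $u_t(t+\theta(\omega-t))\to1$ as $t\uparrow\omega$, for each $\theta\in(0,1)$. Hence $\liminf\chi(t)/(\omega-t)\ge1$ by Lemma \ref{size}(b). On the other hand, $\tau(x)\le x_{[1]}+\tau(0)$ gives
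\[
\frac{\chi(t)}{\omega-t}\le1-\tfrac12\Big(1-w_t\big(\tfrac{t+\omega}2\big)\Big)^n.
\]
Consequently $b$ satisfies \eqref{slow} as well.

Fix $\delta\in(0,1/2)$ and $M>0$, and put $\gamma=M(\omega-z)$. For $z$ close to $\omega$ we have $\gamma\le1$ and $a(z-\gamma)\le(1+\delta)a(z)$. Apply Step 1 with $f=L$ and $B=\delta$. If $y\le1-2\delta$, then $u(z-\gamma)\le1-\delta$, and \eqref{basic} gives
\[
c\,\delta^{n+1}M(\omega-z)y^\ell\le R_u(z)\le CN_u(z)\le2C(\omega-z)y^\ell.
\]
We choose $M$ so large that this is impossible. Thus $y>1-2\delta$ and $L(z)/L(t)=w(z)/y\le(1-2\delta)^{-1}$. By \eqref{near},
\[
L(z)\le\frac{e^\delta}{1-2\delta}\inf_{s\le z}L(s)
\]
for all $z$ close to $\omega$. Exchanging $a$ and $b$ gives the same inequality for $1/L$. Multiplying the two and letting $z\uparrow\omega$, we get $\sup L/\inf L\le e^{2\delta}(1-2\delta)^{-2}$. As $\delta$ is arbitrary, $L$ is constant.

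By Lemma \ref{reg} we may assume from now on that, for some fixed $\beta$, there are $\beta$-regular points of $a$ tending to $\omega$.

\medskip\noindent\emph{Step 3: absorbing the term of order $y^\ell$.}
Suppose that $K\ge1$, $\gamma\in(0,1]$ and
\begin{equation}\label{flat}
a(z-\gamma)\le Ka(z),\qquad\varepsilon(z)\le K\gamma.
\end{equation}
Given constants $c$ and $C$, put $B=2^nCK/c$. Then for every age $t\le z$, with $u=u_t$ and $y=u(z)$,
\begin{equation}\label{absorb}
Cy^\ell\varepsilon(z)-cB\gamma\,(1-u(z-\gamma))^ny^\ell\le C(2K)^ky^k\chi(z).
\end{equation}
Indeed, if $y\le1/(2K)$, then $u(z-\gamma)\le1/2$ and the left side is not positive. Otherwise $y^\ell\le(2Ky)^k$ and $\varepsilon\le\chi$.

\medskip\noindent\emph{Step 4: $L$ and $1/L$ are bounded.}
We first find points tending to $\omega$ at which \eqref{flat} holds for both $a$ and $b$, with a fixed $K$. Let $x$ be a flat point of $a$, and put
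\[
s=x-\gamma(x),\qquad\gamma=\tfrac12\,8^{-k}\gamma(x),\qquad z=s+\gamma.
\]
Since $u_s\ge1/8$ on $[s,x]$, we have $a(s)\le8a(z)$. For the same reason, Lemma \ref{size}(b) and \eqref{tail} give
\[
\chi(s)\ge8^{-k}\gamma(x)=2\gamma,\qquad\chi(s)\ge R_{u_s}(z)\ge c\chi(z).
\]
Computing $\chi(s)$ from $b$ instead, we get
\[
\chi(s)=R_{w_s}(s)\le\gamma+R_{w_s}(z)\le\gamma+Cw_s^\ell(z)\chi(z)\le\tfrac12\chi(s)+Cw_s^\ell(z)\chi(s).
\]
Hence $w_s(z)\ge c$, that is, $b(z-\gamma)\le Cb(z)$. By \eqref{Nlip}, $N(z)\le2\gamma(x)+N(x)$, so \eqref{chiN} gives $\varepsilon(z)\le C\gamma$. Finally, $z\to\omega$ as $x\to\omega$, because $\gamma(x)\le\min(1,2(\omega-x))$.

At such a point $z$ apply Step 1 with $f=L$ and with $B$ as in Step 3. Combining \eqref{basic}, \eqref{tail} and \eqref{absorb}, we obtain
\[
c\,w^k(z)\chi(z)\le R_w(z)\le Cy^k\chi(z).
\]
So $L(z)/L(t)=w(z)/y\le C$, and \eqref{near} yields $L(z)\le C\inf_{s\le z}L(s)$. Since \eqref{flat} also holds for $b$, the same is true of $1/L$ at the same point. Multiplying the two inequalities and letting $z\to\omega$ gives $\sup L/\inf L<\infty$.

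\medskip\noindent\emph{Step 5: a common minorant.}
Let $z$ be $\beta$-regular. We construct a measure $\mu_z$ on $(z,\omega)$ such that, for every age $t\le z$, with $u=u_t$ and $y=u(z)$,
\begin{equation}\label{minor}
u(s)I_u(s)\,ds\ge cy^k\mu_z(ds),\qquad\mu_z((z,\omega))\ge c\chi(z).
\end{equation}
Put $\beta'=(1+\beta)/2$, $h=\inf\{s:u_z(s)\le\beta'\}$ and $v=\min(1,u_z/\beta')$, and define
\[
\mu_z(ds)=v(s)I_v^{(k)}(s)\,ds,\qquad s>h.
\]
The distribution $u$ is a mixture of $v$, with weight $y\beta'$, and of a distribution on $(-\infty,h]$, with weight at least $1-\beta'$. The distribution $v$ is concentrated on $[h,\infty)$, and $\tau$ depends only on the $k$ largest coordinates. Drawing $k-1$ coordinates from the first part of the mixture and $n-k$ from the second, we find for $s>h$ that
\[
I_u(s)\ge(y\beta')^{k-1}(1-\beta')^{n-k}I_v^{(k)}(s),\qquad u(s)=y\beta'v(s).
\]
This proves the first part of \eqref{minor}.

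For the second part, write $\beta'v=(\beta'-\beta)v_1+\beta v_2$ with $v_2=\min(1,u_z/\beta)$. Then $v_1$ and $v_2$ are distributions on $[h,z^*]$ and $[z^*,\infty)$, respectively. We have $0\le v_2-v_1\le2v$, and $v_2-v_1=0$ below $h$. Since $v$ is a mixture of $v_1$ and $v_2$ with fixed positive weights, $I_v^{(k)}$ is at least a constant times the kernel $I$ of \eqref{tele} for the pair $v_1,v_2$ and $n=k$. Also $\Psi^{(k)}(v_1)\le z^*+\tau_0$. Therefore
\[
\mu_z((z,\omega))\ge c\big(\Psi^{(k)}(v_2)-\Psi^{(k)}(v_1)\big)\ge cR_{v_2}^{(k)}(z^*)\ge cN_{u_z}(z^*)\ge c\chi(z),
\]
by Lemma \ref{size}(b), the inequality $v_2\ge u_z$, regularity of $z$, and \eqref{chiN}.

\medskip\noindent\emph{Step 6: $L$ is constant.}
Let $f$ be either of the functions $f_1=L-\inf L$ and $f_2=\sup L-L$. Let $z$ be $\beta$-regular. Then \eqref{flat} holds with $\gamma=\gamma(z)$ and a fixed $K$. Choose $t$ as in Step 1, with a constant $B$ to be specified, and let $I$ be the kernel of \eqref{tele} for $u=u_t$ and $w=w_t$.

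The integral $\int_z^\infty uI_j$ is the expected loss from truncating the first coordinate at $z$, so it is at most the expected loss from truncating all coordinates. By Step 4, $w\le Cu$. Lemma \ref{size}(a) and \eqref{tail} thus give
\begin{equation}\label{mass}
\int_z^\omega u(s)I(s)\,ds\le C\big(y^k\chi(z)+y^\ell\varepsilon(z)\big).
\end{equation}
On $[t,\omega)$ we have $w-u=u\,(L-L(t))/L(t)$, and elsewhere $w=u$. Hence \eqref{eq} and \eqref{tele} imply
\[
\int_t^\omega u(s)(f(s)-f(t))I(s)\,ds=0.
\]
Split this integral at $z$ and use \eqref{bar} together with $I\ge I_u$. We obtain
\[
\int_z^\omega ufI\,ds\le f(t)\left\{\int_z^\omega uI\,ds-By\int_t^z(1-u)I_u\,ds\right\}.
\]
By \eqref{mass}, Lemma \ref{lift} and \eqref{absorb}, we can fix $B$, independently of $z$, so that the expression in braces is at most $Cy^k\chi(z)$. Now \eqref{minor} and \eqref{near} give
\[
\int f\,d\mu_z\le C\chi(z)\inf_{s\le z}f(s).
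\]
The measure $\mu_z$ is the same for $f_1$ and $f_2$. Adding the two inequalities and using the second part of \eqref{minor}, we arrive at
\[
\sup L-\inf L\le C\Big(\inf_{s\le z}f_1(s)+\inf_{s\le z}f_2(s)\Big).
\]
The right side tends to zero as $z\to\omega$ through $\beta$-regular points. So $L$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
We first evaluate $\tau$ at vectors of non-negative integers with sum at most $2$. As $k\ge3$, the initial list contains a zero, and the first step changes it to $1$. The next $k-1$ steps raise all entries but a largest one to at least $m$. The last $m-k$ steps are applied to that entry. Consequently
\[
\tau(0)=\tau(1,0,\ldots,0)=\tau(1,1,0,\ldots,0)=m-k+1,\qquad\tau(2,0,\ldots,0)=m-k+2.
\]
For every vector of non-negative integers, $\tau-\tau(0)$ lies between $0$ and the largest coordinate.

Let $\mathcal K=[-1/3,1/3]^{\{0,1,\ldots\}}$ with the product topology, and let $\kappa>0$ be small. For $x\in\mathcal K$ define a distribution $F_x$ by
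\[
\bar F_x(j)=\rho_0\cdots\rho_j,\qquad\rho_j=q_je^{x_j},\qquad q_j=\kappa2^{-j},\qquad j\ge0.
\]
Since $e^{2/3}<2$, the sequence $\rho_j$ decreases, so $F_x$ is IFR.

Let $Y_1,\ldots,Y_n$ be IID and distributed as $X_1-j$ given $X_1\ge j$. Then
\[
\psi_{F_x}(j-1)=1+\tau_0+g_j(x),\qquad\text{where } g_j(x)=E[\tau(Y)-\tau(0)].
\]
We have $P(Y_1\ge i)\le(2q_j)^i$, so the vectors with sum at least $3$ contribute $O(q_j^3)$ to $g_j(x)$, uniformly in $j$ and $x$. Hence
\[
g_j(x)=n\rho_j\rho_{j+1}(1-\rho_{j+2})(1-\rho_j)^{n-1}+O(q_j^3).
\]
For small $\kappa$ we can therefore write
\[
\log g_j(x)=\log(nq_jq_{j+1})+x_j+x_{j+1}+r_j(x),\qquad|r_j(x)|\le Cq_j,
\]
with $C$ depending only on $n$. The series defining $g_j$ converges uniformly on $\mathcal K$, so each $r_j$ is continuous.

Take $\kappa$ so small that also $4C\kappa\le1/6$. For $|\lambda|\le1/6$, the formula
\[
\Phi_\lambda(x)_j=(-1)^j\lambda+\sum_{i\ge j}(-1)^{i-j}\big(r_i(0)-r_i(x)\big)
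\]
defines a continuous map of the compact convex set $\mathcal K$ into itself. By the Schauder--Tychonoff theorem it has a fixed point $x$. This point satisfies $x_j+x_{j+1}=r_j(0)-r_j(x)$, that is, $g_j(x)=g_j(0)$ for all $j$. Thus $F_x$ has the same MRL function as the distribution given by the zero sequence. Since $(-1)^jx_j\to\lambda$, different values of $\lambda$ give different distributions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{inv}]
Let $F$ be as in (a), and put $a=\bar F$, $\chi=\psi_F-\tau_0$ and $W(t)=\int_t^\infty a^k$. For integer $t\ge-1$ the function $a$ is constant on $[t,t+1)$, so Lemma \ref{size} gives
\begin{equation}\label{W}
\frac{W(t)}{a^k(t)}\le\chi(t)\le C\frac{W(t)}{a^k(t)},\qquad W(t+1)=W(t)-a^k(t).
\end{equation}
In particular $\chi(t)>1$. Since $W$ is positive and tends to zero, $\sum_t(1-W(t+1)/W(t))=\infty$, and hence $\sum_t1/\chi(t)=\infty$. Finally, $u_t\le u_{t+1}$ gives $\chi(t)\le\chi(t+1)+1$. So \eqref{range} holds. The map in (a) is injective by Theorem \ref{main}.

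Conversely, let $\chi$ satisfy \eqref{range}. In the second step of the recursion, $ET$ is an increasing polynomial in $\rho_{t+1}\in[0,1]$. It equals $t+1+\tau_0$ at $0$ and $t+1+\tau_0+\chi(t+1)$ at $1$, so it is strictly increasing. By \eqref{range} it takes the value $t+\tau_0+\chi(t)$ at exactly one point, and this point lies in $(0,1]$. Thus $F_J$ is well defined, and $\psi_{F_J}(t)=\tau_0+\chi(t)$ for $t=-1,\ldots,J$.

Apply \eqref{tail} to $F_J$ with $z=t+1\le J$. It gives $\chi(t)-1\le C\rho_{t+1}^\ell\chi(t+1)$, so each $\rho_{t+1}$ has a positive lower bound that does not depend on $J$. The relations \eqref{W} also hold for $F_J$ and $t\le J$. Writing $u$ for the reliability function of $\pi_t$, we deduce for integers $t\le z\le J$ that
\[
u^k(z)\le\int_z^\infty u^k\le\Delta(t,z):=\chi(t)\prod_{s=t}^{z-1}\Big(1-\frac1{\chi(s)}\Big).
\]
By Lemma \ref{size}(a),
\begin{equation}\label{ui}
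R_u(z)\le C\big(\Delta(t,z)+\Delta(t,z)^{\ell/k}\big).
\end{equation}
The right side does not depend on $J$, and by \eqref{range} it tends to zero as $z\to\infty$.

Every sequence of values of $J$ tending to infinity has a subsequence along which each $\rho_j$ converges to a positive limit. Let $a(t)$ be the product of these limits over $0\le j\le t$. Fatou's lemma gives $\sum_{t\ge-1}a^k(t)\le\chi(-1)$. So $a$ is the reliability function of a distribution $F$ on $\{0,1,\ldots\}$ with unbounded support and $ET<\infty$.

For components with distribution $\pi_t$, the expectation $E\tau(Y\wedge z)$ is a fixed polynomial in $\rho_{t+1},\ldots,\rho_z$, so it converges along the subsequence. Letting $z\to\infty$ and using \eqref{ui}, we get $\psi_F(t)=\tau_0+\chi(t)$ for all integers $t\ge-1$. This completes the proof of (a). By Theorem \ref{main} the limit $F$ does not depend on the subsequence, which proves (b).
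\end{proof}

\end{document}
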